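# Error-Free Policy Administration Is Either Almost Linear or Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Fong measure the cost of policy administration by the number of access questions that an administrator must settle as entities join an organization. They reduce this cost by tolerating errors. We ask which access control models can be administered cheaply with no errors at all, and we answer the question for every model that is closed under deleting entities. The cost for $n$ entities is either at least $\lfloor n^2/4\rfloor$ or at most $n^{1+o(1)}$. The quadratic case occurs exactly when the model permits a single exception between two arbitrarily large uniform groups. All other models are handled by one deterministic polynomial-time learner with one model-dependent parameter. A similar dichotomy holds when all entities are present at the outset, and thus for reconstructing the members of any hereditary class of edge-labelled digraphs. We also characterize linear cost, prove that classes of tournaments cost either $\Theta(n\log n)$ or $\Theta(n^2)$, and show that no fixed power of $\log n$ can replace the factor $n^{o(1)}$.

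## 1 Introduction

When a user or a resource joins an organization, someone must decide what it may access and what may access it. Zhang and Fong [19] model this task as active learning and count the decisions as queries. They compare two strategies. Their Tireless Learner examines every new entry of the access control matrix. It never errs, and its cost is quadratic. Their Conservative Learner presumes that a newcomer belongs to a known protection domain. Its cost is linear when the number of domains is bounded, but it sometimes releases a wrong policy. They conclude that scalability comes from fallible reasoning.

Some organizations cannot release a wrong policy, since a leaked secret cannot be recalled. Must they pay the quadratic price? If all that is known is that there are at most three domains, they must, because a single permission can hide anywhere in an empty matrix. If access follows a linear order of clearances, they need not, because administration is then sorting. In the second case the model lets the administrator *deduce* most decisions from a few.

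This paper determines when such deduction is possible. The obstacle is an **exception**: two uniform groups of entities that relate to one another in one fixed way, apart from a single pair. It is easy to see that large exceptions force quadratic cost. Our main result is that nothing else forces a cost above $n^{1+o(1)}$.

Our contributions are these:

1. We prove that error-free administration of any hereditary model costs either $\Theta(n^2)$ or at most $n\cdot2^{O(\sqrt{\log n\log\log n})}$, and we characterize the two cases. We do so both for entities that arrive one at a time and for entities that arrive in one batch (Theorem 3.3).
2. To obtain the upper bound, we partition any matrix with boundedly many colours and no large co-matching into monochromatic rectangles that overlap little in rows and columns (Theorem 4.4).
3. We examine the almost linear range. We characterize cost $O(n)$, give the exact order of growth for every class of tournaments, and construct almost linear models that cost more than $n\log^d n$, for each $d$ (Theorems 6.1–6.3).

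§2 reviews the learning framework. §3 states the dichotomy and proves the lower bound. §4 develops the structure theory, which §5 turns into a learner. §6 gives the finer results, §7 surveys related work, and §8 concludes.

## 2 Policy Administration as Active Learning: A Review

We recall what we need from [19, 20].

**Digraphs and Colours.** Fix a set $\Sigma$ of $k$ access rights. A digraph $G$ has an edge $(u,\sigma,v)$ when entity $u$ may exercise right $\sigma$ over entity $v$. The **colour** $\chi(u,v)$, written $\mathit{adj}_G(u,v)$ in [19], records the rights of $u$ over $v$ and those of $v$ over $u$. There are $K=4^k$ colours, and $\chi(u,v)$ determines $\chi(v,u)$. The colour $\chi(u,u)$ records the loops at $u$.

**Domains.** Write $u\equiv v$ if $\chi(u,z)=\chi(v,z)$ for every vertex $z$. The equivalence classes are the protection domains. Given $G$, the polynomial-time algorithm Summarize [20] returns an irreducible domain-based policy that enforces $G$ and has a surjective domain assignment.

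**Queries.** A next vertex query (NVQ) opens a round and returns a new entity. A connection query (CNQ) asks whether a given edge between known entities is present. A hypothesis testing query (HTQ) releases a policy and returns its errors.

**Success and Cost.** A learner is successful if its policies are irreducible with surjective domain assignments (SC-1), and every round ends with an error-free HTQ (SC-2). Administration cost is the number of CNQs.

To **probe** a pair is to learn its colour with at most $2k$ CNQs. Logarithms are binary. Hidden constants may depend on $k$ and on the model, but not on $n$.

## 3 Infallible Administration

**Definition 3.1 (Model and Cost).** A **model** $\mathcal C$ is a class of finite digraphs that is closed under isomorphism and induced subgraphs and has members of every size. A successful learner is **infallible** if none of its HTQs returns an error.

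- The **online cost** $\mathrm{on}_{\mathcal C}(n)$ is the least worst-case cost of a deterministic infallible learner, when an $n$-vertex member of $\mathcal C$ is presented in an arbitrary order.
- The **batch cost** $\mathrm{bat}_{\mathcal C}(n)$ is the least worst-case expected cost of a randomized learner that receives all $n$ vertices at once, releases one policy, and is always correct.

Learners may know $\mathcal C$ and $n$. The infinite targets of [19] are covered by letting $\mathcal C$ consist of their finite induced subgraphs. An infallible learner gains nothing from HTQs, so it must determine the current digraph in every round. Clearly $\mathrm{bat}_{\mathcal C}(n)\le \mathrm{on}_{\mathcal C}(n)\le kn^2$.

A sequence $x_1,\dots,x_m$ of distinct vertices is **homogeneous** if all the colours $\chi(x_i,x_i)$ are equal and all the colours $\chi(x_i,x_j)$ with $i<j$ are equal. Given $t\ge1$, we say that

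- $(x_1,\dots,x_t)$ **leads to** $v$ if $x_1,\dots,x_t,v$ is homogeneous;
- $(x_1,\dots,x_{2t})$ **flanks** $v$ if $x_1,\dots,x_t,v,x_{t+1},\dots,x_{2t}$ is homogeneous.

**Definition 3.2 (Exception).** Let $A,B$ be sequences and $a,b$ vertices, with $A\cup\{a\}$ disjoint from $B\cup\{b\}$. Suppose that $B$ flanks $b$, and that every pair in $(A\cup\{a\})\times(B\cup\{b\})$ has colour $\alpha$, except that $\chi(a,b)=\beta\ne\alpha$. This configuration is a **fresh exception of order $t$** if $A$ leads to $a$. It is a **buried exception of order $t$** if $A$ flanks $a$.

A buried exception contains a fresh one of the same order. Either kind contains exceptions of the same kind and all smaller orders.

**Theorem 3.3 (Dichotomy).** *Let $\mathcal C$ be a model.*

1. *If $\mathcal C$ has fresh exceptions of every order, then $\mathrm{on}_{\mathcal C}(n)\ge\lfloor n^2/4\rfloor$. Otherwise $\mathrm{on}_{\mathcal C}(n)\le n\cdot2^{O(\sqrt{\log n\log\log n})}$.*
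2. *The same holds for buried exceptions and $\mathrm{bat}_{\mathcal C}(n)$.*

*Proof of the lower bounds.* An exception of a given kind and order is determined up to isomorphism by six colours: $\alpha$, $\beta$, and two for each homogeneous sequence. Some choice of the six occurs with arbitrarily large order. Let $E\in\mathcal C$ be the exception of order $n$ with these colours.

Let $G_0$ be induced by subsequences $x_1,\dots,x_{\lceil n/2\rceil}$ of $A$ and $y_1,\dots,y_{\lfloor n/2\rfloor}$ of $B$. All pairs $(x_i,y_j)$ have colour $\alpha$.

In the buried case, recolouring any one of these pairs with $\beta$ gives another induced subgraph of $E$. A correct learner running on $G_0$ must therefore ask about each pair.

In the fresh case, present the $y_j$ first, and then the $x_i$ in order. Consider the digraph seen in the round of $x_i$. Recolouring $(x_i,y_j)$ with $\beta$ gives an induced subgraph of $E$, which extends within $E$ to an $n$-vertex member of $\mathcal C$. So the learner must ask about $(x_i,y_j)$ before releasing a policy in that round. ∎

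The upper bounds are proved in §4 and §5. Fix $t$. By Ramsey's theorem there is a constant $R$ such that any sequence of $R$ distinct vertices has a homogeneous subsequence of length $2t+1$. Put $R^*=(2t+1)\binom R{2t+1}$.

**Proposition 3.4.**

1. *In any set of vertices, fewer than $R$ members are not flanked by other members.*
2. *In any sequence of distinct vertices, fewer than $R$ members are not led to by earlier members.*
3. *Any set of $m\ge R$ vertices contains a sequence that flanks at least $(m-2t)/R^*$ of its members.*

*Proof.* For (1) and (2), apply the definition of $R$ to the offending members. For (3), order the set. Every $R$-subset contains an increasing homogeneous sequence of length $2t+1$, so there are at least $\binom m{2t+1}/\binom R{2t+1}$ such sequences. Deleting the middle vertex leaves one of $\binom m{2t}$ increasing sequences. One of these arises at least $(m-2t)/R^*$ times. ∎

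## 4 Tiling Digraphs Without Exceptions

We show that a digraph without large exceptions consists of monochromatic rectangles, few of which meet any one vertex. The learner never computes these rectangles. They are used only to bound its cost.

### 4.1 Co-Matchings

Let $M$ be a matrix whose entries take $K$ colours. An **$\alpha$-co-matching** of size $m$ consists of rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ such that $M(x_i,y_j)=\alpha$ if and only if $i\ne j$. Let $c_\alpha(M)$ be the largest such size. The **complexity** of $M$ is $\sum_\alpha c_\alpha(M)$. Passing to a submatrix does not increase any $c_\alpha$.

**Lemma 4.1.** *Suppose $G$ has no buried exception of order $t$, and $X,Y$ are disjoint sets of vertices. Then the complexity of $\chi$ on $X\times Y$ is bounded in terms of $k$ and $t$.*

*Proof.* Given a large enough co-matching, apply Ramsey's theorem twice to obtain pairs $(x_i,y_i)$, $-2t\le i\le 2t$, with both sequences homogeneous. Take $a=x_0$, $b=y_0$, $A=(x_i:0<|i|\le t)$ and $B=(y_i:t<|i|\le2t)$. This is a buried exception. ∎

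We say that a row is *$\alpha$ on* a set of columns if all its entries there equal $\alpha$.

**Lemma 4.2.** *Let $M$ have complexity at most $c$, and let $S$ be a set of columns.*

1. *For each $\alpha$ there is a subset $S'\subseteq S$ with $|S'|\le c_\alpha(M)$ such that every row that is $\alpha$ on $S'$ is $\alpha$ on $S$. We call $S'$ an **$\alpha$-base** of $S$.*
2. *The rows show at most $(|S|+1)^c$ different patterns on $S$.*

*The same holds with rows and columns exchanged.*

*Proof.* Take an inclusion-minimal $S'\subseteq S$ such that every row that is $\alpha$ on $S'$ is $\alpha$ on $S$. For each $y\in S'$, some row is $\alpha$ on $S'\setminus\{y\}$ but not at $y$. These rows form an $\alpha$-co-matching with $S'$, proving (1).

For a row $x$, let $T=\{y\in S:M(x,y)=\alpha\}$, and let $T'$ be an $\alpha$-base of $T$. A column $y\in S$ lies in $T$ exactly when every row that is $\alpha$ on $T'$ is $\alpha$ at $y$. So $T'$ determines $T$, and $T$ has at most $(|S|+1)^{c_\alpha(M)}$ possible values. Multiplying over the colours gives (2). ∎

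### 4.2 Cells

Suppose the rows and the columns are each partitioned into nonempty **cells**. A **block** is the product of a row cell and a column cell. The next lemma is a random sampling argument in the style of [7, 8].

**Lemma 4.3.** *Let $M$ have complexity at most $c$, where $c\ge1$, and let $r\ge2$ be an integer. The rows and the columns can each be partitioned into at most*
$$p=\bigl(c(cr+1)^c+1\bigr)^c$$
*cells, so that the non-monochromatic blocks hold at most a fraction $1/r$ of the entries.*

*Proof.* Choose rows $x_1,\dots,x_{cr}$ independently and uniformly. Partition the columns by their patterns on these rows. By Lemma 4.2 there are at most $(cr+1)^c$ cells. Call an entry $(x,y)$ *bad* if $x$ is not constant on the cell of $y$.

Fix $y$, and draw one more random row $x_0$. Let $Q$ be the set of columns that agree with $y$ on all of $x_0,\dots,x_{cr}$. For each $\alpha$, take an $\alpha$-base of $\{x_i:M(x_i,y)=\alpha\}$. Together these bases show that at most $c$ of the indices already define $Q$. Hence there are at most $c$ indices whose omission enlarges $Q$.

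If $(x_0,y)$ is bad, then $0$ is such an index. By symmetry this has probability at most $c/(cr+1)<1/r$. We can therefore fix a sample for which at most a fraction $1/r$ of the entries are bad.

Let $S$ be the union of one $\alpha$-base of each column cell, for each $\alpha$. Then $|S|\le c(cr+1)^c$. Partition the rows by their patterns on $S$, obtaining at most $p$ cells. If a row is $\alpha$ on a column cell, then so is every row with the same pattern on $S$. Thus every entry that is not bad lies in a monochromatic block. ∎

### 4.3 Tilings

A **tiling** is a partition of the entries into monochromatic rectangles $X\times Y$, called tiles. Its **load** is the largest number of tiles that meet a single row or a single column.

Recursing separately in every non-monochromatic block would multiply the load by a power of $r$ at each level. We avoid this by showing that the blocks of full complexity lie inside a $K$-dimensional dominance relation that contains no monochromatic block. Such a relation splits into rectangles whose overlap is only polylogarithmic in $r$.

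**Theorem 4.4 (Tiling).** *For fixed $K$ and $c$, every $K$-coloured matrix with at most $N$ entries and complexity at most $c$ has a tiling of load $2^{O(\sqrt{\log N\log\log N})}$.*

*Proof.* Fix $r\ge2$, and let $p$ be as in Lemma 4.3. For $e\le c$, let $W(e,N)$ be the least load that suffices for all matrices of complexity at most $e$ with at most $N$ entries. Then $W(e,N)=0$ for $N<1$. Also $W(0,N)\le1$, because $c_\alpha=0$ means that all entries equal $\alpha$.

Let $M$ have complexity at most $e$, where $e\ge1$. Take row cells $X_i$ and column cells $Y_j$ from Lemma 4.3. Call the block $(i,j)$ **hard** if it is not monochromatic and has complexity $e$. A hard block has the same value of every $c_\alpha$ as $M$. Define
$$D_\alpha(j)=\{i: X_i\times Y_j\text{ is monochromatic of colour }\alpha\}.$$

*Claim. If $(i,j)$ is hard and $i\in D_\alpha(j')$, then $D_\alpha(j)\subsetneq D_\alpha(j')$.*

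Let $i'\in D_\alpha(j)$, $x\in X_{i'}$ and $y\in Y_{j'}$. Then $x$ is $\alpha$ on $Y_j$, and $y$ is $\alpha$ on $X_i$. If $M(x,y)\neq\alpha$, we could append $(x,y)$ to a largest $\alpha$-co-matching of the block $(i,j)$, contradicting hardness. So $i'\in D_\alpha(j')$. The inclusion is strict because $i\notin D_\alpha(j)$. This proves the claim.

*The dominance relation.* Put $\psi_\alpha(j)=|D_\alpha(j)|$. For each row cell $i$ that has a hard block, put
$$\varphi_\alpha(i)=\max\{\psi_\alpha(j):(i,j)\text{ is hard}\}.$$
Let $Z$ consist of the blocks $(i,j)$ for which $i$ has a hard block and $\psi_\alpha(j)\le\varphi_\alpha(i)$ for every $\alpha$. By definition $Z$ contains every hard block. By the claim it contains no monochromatic block. Hence $Z$ holds at most $N/r$ entries.

*Splitting $Z$ into rectangles.* Write the values of $\varphi_\alpha$ and $\psi_\alpha$ with $\ell=\lceil\log(p+1)\rceil$ bits. Classify pairs of numbers $\psi\le\varphi$ by their longest common prefix $z$. Either both numbers equal $z$, or $\varphi$ begins with $z1$ and $\psi$ begins with $z0$. Each class is a product set, and a given $\varphi$ or $\psi$ occurs in at most $\ell+1$ classes.

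Doing this in all $K$ coordinates partitions $Z$ into rectangles. Each has at most $N/r$ entries, and each row or column meets at most $L=(\ell+1)^K$ of them.

*The recurrence.* Tile each of these rectangles recursively. Tile each block outside $Z$ on its own; it is monochromatic or has complexity at most $e-1$. A row or column meets at most $p$ such blocks, so
$$W(e,N)\le p\cdot\max\{1,W(e-1,N)\}+L\cdot W(e,N/r).$$
Unrolling $h=\lfloor\log N/\log r\rfloor+1$ times gives $W(e,N)\le pL^h\max\{1,W(e-1,N)\}$. Therefore $W(c,N)\le(pL^h)^c$.

Finally take $r=\lceil2^{\sqrt{\log N\log\log N}}\rceil$. Then $\log p=O(\log r)$, $\log L=O(\log\log N)$, and $h=O(\sqrt{\log N/\log\log N})$. The bound follows. ∎

**Corollary 4.5.** *Suppose $G$ has at most $n$ vertices and no buried exception of order $t$. Then the ordered pairs of distinct vertices have a tiling of load at most $w$, where $w=2^{O(\sqrt{\log n\log\log n})}$ is an integer depending only on $n$, $k$ and $t$.*

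*Proof.* Split the vertices into halves $X,Y$. Tile $X\times Y$ and $Y\times X$ by Lemma 4.1 and Theorem 4.4, and recurse within each half. There are at most $\lceil\log n\rceil$ levels. ∎

## 5 Deductive Learner

The **Deductive Learner** makes one kind of inference: a colour is forced if any other colour would complete an exception. We treat the two settings together.

- *Online.* The model has no fresh exception of order $t$. Vertices are numbered $1,\dots,n$ as they arrive. We say that $A$ **backs** $v$ if $A$ leads to $v$.
- *Batch.* The model has no buried exception of order $t$. The learner numbers the vertices in a uniformly random order and handles them one at a time. We say that $A$ **backs** $v$ if $A$ flanks $v$.

Corollary 4.5 applies in both settings. With $w$ as given there, set
$$s=2w\bigl(R+R^*(4t\lceil\log n\rceil+4)\bigr).$$

**Algorithm 1: Round $v$ of the Deductive Learner.**

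```
1  probe (v,v)
2  for each group I of earlier vertices, in schedule order:
3      U := I
4      while |U| >= 2s:
5          choose a sample S of s vertices from U (Lemma 5.2)
6          probe (v,b) for every b in S
7          apply every rule that fires
8          remove from U every b whose colour with v is known
9      probe (v,b) for every b in U
10 if online or v = n: release the output of Summarize
```

We explain the schedule in §5.1 and the rules and samples in §5.2. Correctness and cost are established in §5.3 and §5.4.

### 5.1 Schedules

To reason about $(v,b)$, the learner needs a sequence that is already known to back $v$. The schedule ensures that a useful one is usually available. In round $v$, the earlier vertices are handled in groups $I_0,I_1,\dots$, where
$$I_j=\{b<v:2^j\le v-b<2^{j+1}\}\quad\text{(online)},$$
$$I_j=\{b<v:2^j\le b<2^{j+1}\}\quad\text{(batch)}.$$
There are at most $\log n+1$ nonempty groups. Let $P(v,b)$ be the union of the groups handled before the group of $b$.

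Let $X$ be a set of vertices with $b\notin X$, and let $v\in X$ come after $b$. We say that $X$ **supports** $(v,b)$ if some sequence in $X\cap P(v,b)$ backs $v$.

**Lemma 5.1.** *Fix a vertex $b$ and a set $X\not\ni b$, in the batch setting before the random order is drawn. The number of later vertices $v\in X$ for which $X$ does not support $(v,b)$ is $O(\log n)$. This holds always in the online setting, and in expectation in the batch setting.*

*Proof.* In the online setting, fix $j$ and consider the $v\in X$ with $2^j\le v-b<2^{j+1}$. Any two of them, $u<v$, differ by less than $2^j$, so $u\in P(v,b)$. By Proposition 3.4(2), fewer than $R$ of them are unsupported. Now sum over $j$.

In the batch setting, condition on the position $i$ of $b$, with $2^j\le i<2^{j+1}$. Fix a position $i'>i$. Condition also on the set of $2^j$ vertices that occupy positions $1,\dots,2^j-1$ and $i'$. The vertex at position $i'$ is uniform in this set.

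Apply Proposition 3.4(1) to the intersection of this set with $X$. The vertex at $i'$ lies in $X$ and is unsupported with probability at most $R/2^j\le2R/i$. Summing over $i'$ gives at most $2Rn/i$. Averaging over $i$ gives at most $2R(1+\ln n)$. ∎

### 5.2 Rules and Samples

Suppose the learner is handling group $I$ in round $v$, and let $P$ be the union of the previous groups. A **rule** is a pair $(A,B)$ such that

- $A$ is a sequence in $P$ that backs $v$,
- $B$ is a sequence of $2t$ vertices in $I$, and
- all pairs in $A\times B$ have one colour $\alpha$.

The **range** of the rule consists of the $b\in I$ such that $B$ flanks $b$ and $\chi(a,b)=\alpha$ for all $a\in A$. There are at most $n^{4t}$ rules. All rules and ranges can be computed before any vertex of $I$ is probed against $v$.

The rule **fires** once $\chi(v,b')=\alpha$ is known for every $b'\in B$. The learner then records $\chi(v,b)=\alpha$ for every $b$ in the range.

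Call a rule **light** if its range contains at most $|U|/s$ vertices of the current set $U$. We choose the sample so that no light rule covers much of it, by the standard greedy reweighting method [6].

**Lemma 5.2.** *If $|U|\ge2s$, one can find in polynomial time a set $S\subseteq U$ of size $s$ that meets the range of every light rule in at most $4t\log n+3$ vertices.*

*Proof.* Start with $S=\emptyset$. Give a light rule with range $F$ the weight $2^{|F\cap S|}$. Repeatedly add the vertex of $U\setminus S$ for which the light rules covering it have the least total weight.

Since $|U\setminus S|\ge|U|/2$, averaging shows that these rules carry at most a fraction $2/s$ of the total weight. After $s$ steps the total is at most $n^{4t}(1+2/s)^s<8n^{4t}$. This also bounds the weight of each rule. ∎

### 5.3 Successful Learning

**Theorem 5.3.** *Every colour recorded by the Deductive Learner is correct. Online, the learner is deterministic, successful and infallible. For fixed $k$ and $t$ it runs in polynomial time.*

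*Proof.* Suppose all colours recorded so far are correct, and a rule $(A,B)$ of colour $\alpha$ fires. If $\chi(v,b)\ne\alpha$ for some $b$ in its range, then $A,v,B,b$ form an exception of the kind that the model excludes. So each deduction is correct.

Each pass through lines 5–8 removes at least $s$ vertices from $U$. The round therefore ends, and the digraph on $\{1,\dots,v\}$ is then known. Summarize gives a policy that satisfies SC-1 and has no errors. The time bound follows from the bound on the number of rules. ∎

### 5.4 Administration Cost

**Theorem 5.4.** *The Deductive Learner issues $O(nw^2\log^4n)$ CNQs. This holds always in the online setting, and in expectation in the batch setting.*

*Proof.* Fix a tiling of $G$ from Corollary 4.5. In the batch setting, fix it before the random order is drawn. Call a pair $(v,b)$ with $b<v$ *supported* if the row set of its tile supports it. Each $b$ is a column of at most $w$ tiles. By Lemma 5.1 there are $O(nw\log n)$ unsupported pairs, in expectation in the batch setting.

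Consider one pass through lines 5–8.

**Case 1:** *at least half of the probed pairs are unsupported.* No pair is probed twice. All such passes together therefore use at most twice as many probes as there are unsupported pairs.

**Case 2:** *more than half are supported.* The vertex $v$ is a row of at most $w$ tiles. So there is a tile $X\times Y$, of colour $\alpha$ say, and a set $S'\subseteq S\cap Y$ with $|S'|\ge s/(2w)$, such that $X$ supports $(v,b)$ for all $b\in S'$. The set $P(v,b)=P$ is the same throughout the group. Choose a sequence $A$ in $X\cap P$ that backs $v$.

By Proposition 3.4(3) and the choice of $s$, some sequence $B$ in $S'$ flanks at least $4t\log n+4$ members of $S'$. The tile is monochromatic, so $(A,B)$ is a rule whose range contains those members. The rule fires, because $B\subseteq S\cap Y$ and $v\in X$. By Lemma 5.2 it is not light.

Hence the pass removes more than a fraction $1/s$ of $U$. Case 2 therefore occurs $O(s\log n)$ times per group, at a cost of $s$ probes each time.

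Line 9 uses fewer than $2s$ probes per group, and there are $O(n\log n)$ groups in all. The total is $O(ns^2\log^2n+nw\log n)$, and $s=O(w\log n)$. ∎

Theorems 5.3 and 5.4 complete the proof of Theorem 3.3.

The online learner need not know $n$. In round $v$ it can use the least power of two that is at least $v$. It carries only the digraph from one round to the next, so Theorem 5.4 applies to each power of two separately. Summing preserves the bound.

## 6 Inside the Almost Linear Range

### 6.1 Linear Cost

Two vertices are **twins** if exchanging them is an automorphism. This is an equivalence relation, and members of one protection domain are twins. The converse can fail only because of the rights that entities hold over themselves.

**Theorem 6.1.** *If the members of $\mathcal C$ have unboundedly many twin classes, both costs are $\Omega(n\log n)$. If they have boundedly many twin classes, and $\mathcal C$ omits buried exceptions of some order, both costs are $O(n)$.*

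*Proof.* In the first case, Ramsey's theorem gives a member with a homogeneous sequence $x_1,\dots,x_n$ of pairwise non-twins. If $\chi(x_1,x_2)\ne\chi(x_2,x_1)$, this sequence has $n!$ distinct labellings.

Otherwise, let $S$ consist of $\lfloor n/2\rfloor$ of its vertices. Any two of them have different colours to some vertex outside $S$. Adding such vertices one at a time, we find fewer than $|S|$ of them on which the members of $S$ have distinct patterns. Pad to $n$ vertices. Permuting the labels within $S$ gives $\lfloor n/2\rfloor!$ distinct labelled members of $\mathcal C$. A CNQ returns one bit, so the entropy bound gives $\Omega(n\log n)$.

Now suppose there are at most $m$ twin classes. A homogeneous sequence with more than $m$ vertices contains twins, so it is homogeneous in every order. Large fresh exceptions would thus contain large buried ones. Hence fresh exceptions of some order $t$ are absent.

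In round $v$, probe the loops of $v$. Then probe $v$ against $3t$ members of each twin class of the earlier digraph, or against the whole class if it is smaller. Record each colour that is forced by the absence of fresh exceptions of order $t$, and probe the remaining pairs.

In all but at most $3tm$ rounds, $v$ has at least $3t$ earlier twins in the final digraph. Consider such a round. If $x,y$ were twins before $v$ arrived, choose an earlier twin $u\notin\{x,y\}$ of $v$. Then
$$\chi(x,v)=\chi(x,u)=\chi(y,u)=\chi(y,v).$$
So the old classes persist, and $v$ joins one of size at least $3t$.

For an unprobed $b$, let $B$ consist of $2t$ probed twins of $b$. Let $A$ consist of $t$ probed twins of $v$ outside $B$. These force $\chi(v,b)$. The round thus uses at most $3tm+1$ probes. Each of the other rounds uses at most $n$. ∎

For example, the model of all digraphs with at most three domains is quadratic, since it contains every digraph with a single edge.

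With at most two domains the cost is linear. In an exception, $a\not\equiv a_1$ for the first vertex $a_1$ of $A$, and $b$ is equivalent to neither end $b_1,b_{2t}$ of $B$. Two domains leave two possibilities, and both contradict $\beta\ne\alpha$:

- If $a\equiv b$ and $a_1\equiv b_1$, then $\beta=\chi(a,a)=\chi(a_1,a_1)=\alpha$.
- If $a\equiv b_1\equiv b_{2t}$, then $\beta=\chi(b_1,b)=\chi(b_1,b_{2t})=\alpha$.

### 6.2 Tournaments

A tournament has one right, no loops, and exactly one edge between any two distinct entities. For tournaments we can remove the factor $n^{o(1)}$, using a learner that is not computationally efficient.

We use a theorem of Atminas [1, Theorem 2.1], stated here for matrices. *For every $c$ there is a $u$ such that, in any $0/1$ matrix of complexity at most $c$, the rows and the columns can each be partitioned into at most $u$ parts so that no block contains a $2\times2$ permutation matrix as a submatrix.* Within such a block the columns, viewed as sets of rows, are nested.

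**Theorem 6.2.** *For a model of tournaments, each of the two costs is either $\Theta(n\log n)$ or $\Theta(n^2)$. The batch cost is quadratic exactly when the model contains every tournament obtained from a transitive one by reversing one edge.*

*Proof.* A buried exception of order $t$ is a transitive tournament on $4t+2$ vertices with the edge between positions $t+1$ and $3t+2$ reversed. Every transitive tournament with one reversed edge embeds in it for large $t$. This gives the second assertion.

By Ramsey's theorem the model contains all transitive tournaments, so both costs are at least $\log n!$. It remains to prove the bound $O(n\log n)$ in each of the two settings of §5.

*Structure.* Let $M$ be the adjacency matrix of a member $G$, with zero diagonal. In a co-matching of $M$, at most one index has $x_i=y_i$, since $G$ is a tournament. Each other index shares a vertex with at most two further indices. So at least a third of them use disjoint sets of rows and columns. By Lemma 4.1, $M$ has bounded complexity.

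Call the members of $\mathcal C$ on the given $n$ vertices *candidates*. Fix Atminas partitions for each candidate, before any random order is drawn. A block is described by an order of its columns and a threshold for each row. There are therefore $2^{O(n\log n)}$ candidates.

Use the schedules of §5.1. Let $v$ lie in the row part $X_i$ of $G$. Call $(v,b)$ *supported in $G$* if it is supported by
$$\{x\in X_i\setminus\{b\}:M(x,b)=M(v,b)\}.$$
Each $b$ gives at most $2u$ such sets. By Lemma 5.1, the number $z(G)$ of unsupported pairs is $O(n\log n)$, in expectation in the batch setting.

Put $q=2uR$. We need the following fact.

$(*)$ *Let $S$ consist of $q$ vertices of one group, all of whose pairs with $v$ are supported in $G$. Then there are a rule $(A,B)$ of some colour $\alpha$ and a vertex $b$ in its range, such that $B\cup\{b\}\subseteq S$ and $v$ has colour $\alpha$ to all of $B\cup\{b\}$ in $G$.*

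Indeed, $R$ vertices of $S$ lie in one column part and have one colour $\alpha$ from $v$. For these vertices $b$, the sets $\{x\in X_i:M(x,b)=M(v,b)\}$ are nested. A backing sequence $A$ that witnesses support for the smallest set lies in all of them. Proposition 3.4(1) then supplies $B$ and $b$.

*The learner.* Give each candidate weight $1$. After probing a pair, discard the candidates that disagree with the answer. Also halve the weight of each candidate in which the pair is unsupported. The true tournament $G$ always has weight at least $2^{-z(G)}$.

Put $\varepsilon=1/(3q)$. Let $U$ be the set of $b$ in the current group for which the surviving candidates disagree about $\chi(v,b)$. While $U\ne\emptyset$, proceed as follows.

**Case 1:** *for some $b\in U$, a fraction at least $\varepsilon$ of the weight gives $(v,b)$ its minority colour, or a fraction at least $\varepsilon$ has $(v,b)$ unsupported.* Probe $(v,b)$. The total weight is multiplied by at most $1-\varepsilon/2$.

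**Case 2:** *there is no such $b$.* Let $f(b)$ be the weighted majority colour of $(v,b)$. Choose an inclusion-minimal $T\subseteq U$ such that every survivor that agrees with $f$ on $T$ agrees with $f$ on $U$.

We claim that $|T|<q$. Otherwise take $S\subseteq T$ of size $q$. Since $2\varepsilon q<1$, some survivor agrees with $f$ on $S$ and has all these pairs supported. Apply $(*)$ to it. All survivors have the same rules and ranges, since they agree on the earlier vertices and on the previous groups. So any survivor that agrees with $f$ on $B$ agrees with it at $b$. Then $b$ can be dropped from $T$, a contradiction.

Probe $v$ against $T$. If all answers agree with $f$, the group is finished. Otherwise the total weight is multiplied by at most $\varepsilon$.

*Cost.* Each step uses at most $q$ probes. There are $O(n\log n)$ steps that finish a group. Every other step reduces the total weight by a constant factor, so there are $O(n\log n+z(G))$ of those. ∎

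### 6.3 Models That Cost More Than Sorting

One might expect $n$, $n\log n$ and $n^2$ to be the only growth rates in general. This fails for a model in which numeric attributes limit the scope of a discretionary right.

**Theorem 6.3.** *For every $d\ge2$ there is a model, with $O(d^2)$ rights and no exceptions, whose costs are both $\Omega\bigl(n(\log n/\log\log n)^{d-1}\bigr)$.*

*Proof.* Each entity is a user or a document and carries a closed axis-parallel box in $\mathbb R^d$. The box of a document is a single point. We require that no two users' boxes contain two common documents. The rights are as follows:

- One right marks documents by a loop.
- For each ordered pair $e,e'$ of the $2d$ endpoint coordinates, there is a right that $x$ holds over $y\ne x$ exactly when $e(x)\le e'(y)$.
- The right *read* may be granted at will from a user to documents in its box, and is held nowhere else.

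The resulting digraphs form a model.

Suppose there is a fresh exception of order $1$, with $B=(b_1,b_2)$. By homogeneity, each endpoint coordinate of $b$ lies between the corresponding coordinates of $b_1$ and $b_2$. As $a$ compares in the same way with $b_1$ and $b_2$, it compares in that way with $b$ too. So $\alpha$ and $\beta$ differ only in *read*. One sequence then consists of users and the other of documents, and every one of these boxes contains every one of these points. This violates the requirement.

For the lower bound we need many incidences. Configurations of this kind go back to Chazelle [5]; see also [2, 4]. We include a construction for completeness.

Given $\ell\ge2$, let $D=\binom{\ell+d-2}{d-1}$, and choose a prime $q$ between $\max(D,d\ell)$ and twice that number. Fix distinct $z_{ij}\in\mathbb F_q$ for $1\le i\le d$ and $1\le j\le\ell$. The documents are the $q^\ell$ polynomials $g$ over $\mathbb F_q$ of degree less than $\ell$. Coordinate $i$ of $g$ has base-$q$ digits $g(z_{i1}),\dots,g(z_{i\ell})$.

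A user is specified by nonnegative integers $j_1,\dots,j_d$ with sum $\ell-1$, together with values for the first $j_i$ digits of each coordinate $i$. There are $Dq^{\ell-1}\le q^\ell$ users, and every document lies in $D$ boxes. Distinct boxes with the same $(j_i)$ are disjoint. Two boxes with different $(j_i)$ together prescribe at least $\ell$ values of $g$, so they share at most one document.

For large $n$, take the largest $\ell$ with $2q^\ell\le n$. Then $\ell=\Theta(\log n/\log\log n)$. Use $\lfloor n/(2q^\ell)\rfloor$ disjoint translates of the configuration, and pad with distant documents. There are at least $Dn/4=\Omega(n\ell^{d-1})$ incidences. At each one, *read* can be switched without changing anything else, so each must be queried. ∎

### 6.4 The Price of SC-2

Zhang and Fong ask whether a less demanding schedule than SC-2 can reduce cost. For infallible learners, Theorem 3.3 shows that waiting for the whole batch saves a polynomial factor exactly when the model has fresh exceptions of every order but omits buried exceptions of some order.

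Such models exist. Mark documents by a loop, let one right rank the users linearly, and allow only the top-ranked user to read documents. A newcomer who outranks everyone and reads a single document creates a fresh exception, so the online cost is $\Theta(n^2)$. In a batch, one sorts the users and examines the top one, at cost $O(n\log n)$.

## 7 Related Work

### 7.1 Learning Policies and Digraphs

The protocol, the cost measure and the contrast between fallible and infallible strategies are due to Zhang and Fong [19]. Their analysis concerns two particular learners for domain-based policies.

Exact reconstruction from pair queries has been studied for individual classes. Faigle and Turán [10] and Daskalakis et al. [9] sort partial orders of bounded width, and the latter obtain optimal query complexity. Mande, Sanyal and Zamaraev [17] treat matchings and half graphs. Those results give sharp bounds for their classes. Theorem 3.3 is less precise, but it covers every hereditary class. We know of no earlier dichotomy of this kind, even for tournaments.

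Hegedűs [12] bounds the number of membership queries in terms of the product of a certificate size and the logarithm of the class size. Already for sorting, both factors are at least linear. The star number of Hanneke and Yang [11] is quadratic for sorting. Neither parameter gives our upper bound directly.

Probing a sample and deducing a fraction of the remaining answers is the method of Kane, Lovett, Moran and Zhang [13]. The learner in §6.2 combines the halving argument of [12] with weights in the manner of Littlestone and Warmuth [16].

### 7.2 Structure of Hereditary Classes

The closest structural result is the theorem of Atminas [1] used in §6.2. For two colours it is stronger than Theorem 4.4. With more colours it cannot be applied to each colour separately, because a colour class may contain a large induced matching. The equality entries of a comparison matrix are an example.

Reducing a co-matching by passing to the neighbourhoods of a non-adjacent pair is a step used in [1] and by Li [15]. Lemma 4.3 follows Clarkson and Shor [8] and the distal regularity lemma of Chernikov and Starchenko [7]. Splitting a dominance relation into rectangles is the range-tree decomposition, which also underlies the almost linear incidence bounds of Basit et al. [2]. There the inequalities are given, whereas Theorem 4.4 extracts them from the matrix at each scale. Cardinal, McCarty and Yuditsky [3] obtain biclique decompositions from a different source, namely Welzl orders.

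The counting argument in Theorem 6.1 is a form of the familiar jump from exponential to factorial growth in hereditary classes [14, 18].

## 8 Conclusion and Future Work

An administrator who may never err can scale exactly when the access control model forbids large exceptions. In that case a single deductive strategy achieves almost linear cost. Otherwise no strategy improves on examining the whole matrix by more than a constant factor. This confirms the need for fallibility that Zhang and Fong observed for protection domains, and identifies all the models in which that need disappears.

We leave three questions open:

1. Is the cost in the almost linear case always $O(n\log^d n)$ for some $d$ depending on the model? Polylogarithmic load in Theorem 4.4 would imply this.
2. Can the batch learner be made deterministic?
3. Can the bound for tournaments be attained in polynomial time?
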